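# The Cost of Rescheduling Malleable Tasks: A Threshold at $e$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A malleable task has a workload, a deadline and a parallelism bound, and is available from time zero. Wu and Loiseau schedule such tasks on the minimum number of machines by adding them one at a time and moving tasks added earlier. We study how much moving is necessary when tasks are inserted and deleted, with at most $n$ present at once. Staying within $e-\epsilon$ times the current minimum number of machines requires reallocating $n^{\Omega(\epsilon^{3/2})}$ tasks per update, amortized. This holds even for sequential tasks and for algorithms that are randomized, offline and allocate fractions of machines.

The exponent is optimal up to a constant factor. For small fixed $\epsilon$, a deterministic algorithm with fractional allocations attains ratio $e-\epsilon$ with $n^{O(\epsilon^{3/2})}$ amortized reallocations, times a factor polylogarithmic in the horizon and the parallelism bound. At ratio $e$, fractional allocations need no reallocation at all. Finally, if the tasks are promised to fit on a fixed number $C\ge2$ of machines, then using $C$ machines requires $\Omega(n)$ reallocations per update, and using $2C-2$ still requires polynomially many.

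## 1 Introduction

Batch jobs in a cluster are often modeled as *malleable tasks* [1], [2]. Such a task needs a fixed amount of work by a deadline, and the number of machines working on it may change from slot to slot, up to a parallelism bound. When every bound is one, this is classical preemptive scheduling on identical machines with a common release time.

Wu and Loiseau [1] characterize the sets of tasks that fit on $C$ machines and derive an exact algorithm for machine minimization. Their algorithm LDF takes tasks in non-increasing order of deadline. To make room for a new task, it transfers work of earlier tasks to other slots. The greedy algorithms of [1], [2] make similar transfers.

Transfers are harmless while a schedule is being computed. They matter once it has been announced, because every task that is moved loses the reservation it was given. It is therefore natural to ask whether LDF can be improved to leave most earlier tasks alone, possibly by using more machines. We answer this question with a lower bound and show that its exponent has the right order.

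### 1.1 Our Results

Tasks are inserted and deleted, and a schedule must be held after every update. A *reallocation* is a change to the allocation of one task that is already present. At most $n$ tasks are present at once, $d$ is the largest deadline, and $k$ is the largest parallelism bound. Unlike [1], we let $d$ grow with $n$; our lower bounds use $d=O(n)$.

**Core result** (Section 3). We define a small structure called a *ladder*. A ladder with $b$ rungs that satisfies one linear inequality forces $\Omega(n^{1/b})$ reallocations per update.

**Applications** (Section 4). Two families of ladders give the following amortized bounds. Both hold for $k=1$, and for algorithms that are randomized, know the whole update sequence, and allocate fractions of machines.

1. For fixed $\epsilon\in(0,1/2]$, using at most $e-\epsilon$ times the current minimum number of machines requires $\Omega(n^{\epsilon^{3/2}/300})$ reallocations per update (Theorem 1).
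2. Suppose that the tasks always fit on $C\ge2$ machines, where $C$ is fixed and known. Then using $C$ machines requires $\Omega(n)$ reallocations per update, and using $2C-2$ machines requires $\Omega(n^{1/(2C-1)})$ (Theorem 2).

For deterministic online algorithms, the same bounds hold for the worst single insertion, even without deletions and with tasks presented in the order used by LDF.

**Matching algorithms** (Section 5). These handle arbitrary parallelism bounds and use fractional allocations.

3. Ratio $e$ needs no reallocation. Each task can compute its allocation from its own parameters (Theorem 3).
4. If tasks are only inserted, arrive in $b$ batches and are never moved, the best deterministic ratio is $e-\Theta(b^{-2/3})$ as $b\to\infty$ (Theorem 4).
5. For fixed $\epsilon\le1/2500$, ratio $e-\epsilon$ is attainable with $O(n^{2600\epsilon^{3/2}}\log^3(2kd))$ amortized reallocations (Theorem 5).

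Thus, when $k$ and $d$ are polynomial in $n$, the cost of ratio $e-\epsilon$ is $n^{\Theta(\epsilon^{3/2})}$ for small $\epsilon$. The same is true for randomized integral allocations if $O(\epsilon^{-1}\log d)$ additional machines are allowed in expectation (Corollary 1). We count reallocations only and do not analyze running time.

**Technical Difference.** Freezing many small tasks while fewer, larger ones come and go is a known way to force reallocation [3], [4]. The exponent depends on how few levels of task size suffice. Our ladder has two losses, of order $1/m$ from taking discrete steps and of order $(m/b)^2$ from having two ends. Balancing them gives $b=\Theta(\epsilon^{-3/2})$. The main work is to show that no input does better, including inputs with tasks that have almost no freedom in when they run.

### 1.2 Related Works

Without parallelism bounds, our model is fractional load balancing on a linear hierarchy of servers, with slots as servers. Bar-Noy, Freund and Naor [5] proved that $e$ is the optimal ratio there when jobs are never moved, and their fractional algorithm also allows departures. Theorem 3 extends their upper bound to parallelism bounds. Our first ladder follows their idea of presenting jobs with shrinking sets of eligible servers, and our batch algorithm also fills up to a capacity that grows with the optimum. Tan and Zhang [6] treat a given number of servers by mathematical programming. The ratio $e$ also governs online machine minimization for unit jobs released over time [7]. These results do not bound the number of reallocations needed below $e$.

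Our cost measure is that of Bender et al. [8], who study unit jobs with release times and deadlines. They show that $\Omega(n)$ reallocations per update can be necessary without spare capacity, and that $O(\log^*n)$ suffice with a large constant factor of it.

Gupta et al. [3] show that fully dynamic bin packing with unit movement costs has a threshold near $1.3871$. Krishnaswamy, Li and Suriyanarayana [4] prove that ratio $\alpha$ for fully dynamic load balancing on unrelated machines needs $n^{\Omega(1/\alpha)}$ amortized reassignments, even offline. Their bound cannot hold in our model, where ratio $e$ is free. The argument of Section 3 is of the same kind as these two lower bounds. Section 5.3 uses the ghost items of [3] and periodic rebuilding in the style of Bentley and Saxe [9].

## 2 Model and Problem Description

A task $T_i$ has a workload $D_i$, a deadline $d_i$ and a parallelism bound $k_i$. These are positive integers with $D_i\le k_id_i$. Slot $t$ is the interval $(t-1,t]$. An *allocation* assigns $y_i(t)\in[0,k_i]$ machines to $T_i$ in each slot $t\le d_i$, with total $D_i$. It is *integral* if every $y_i(t)$ is an integer.

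| Notation | Meaning |
|---|---|
| $W(t)=\sum_i y_i(t)$ | load of slot $t$ |
| $a_i=d_i-D_i/k_i$ | laxity of $T_i$ |
| $\theta_i=D_i/(k_id_i)$ | tightness of $T_i$ |
| $f_i(x)=\min\{D_i,\,k_i(x-a_i)_+\}$ | work that $T_i$ must receive in $(0,x]$ |
| $F_{\mathcal S}(x)=\sum_{T_i\in\mathcal S}f_i(x)$ | the same for a set $\mathcal S$ |
| $\mathrm{OPT}(\mathcal S)=\sup_{x>0}F_{\mathcal S}(x)/x$ | least possible peak load |

The function $F_{\mathcal S}$ vanishes at $0$, is convex up to the first deadline and between consecutive deadlines, and is constant after the last. So the supremum is attained at a deadline. In this notation, Theorem 1 of [1] says that $\mathcal S$ has an integral schedule on $C$ machines if and only if $F_{\mathcal S}(\tau)\le C\tau$ at every deadline $\tau$. Hence the minimum number of machines is $\lceil\mathrm{OPT}(\mathcal S)\rceil$.

The current set $\mathcal S$ starts empty, and each *update* inserts or deletes one task. Time does not advance during updates. An algorithm has *ratio* $\alpha$ if $W(t)\le\alpha\,\mathrm{OPT}(\mathcal S)$ for all $t$ after every update. A task is *reallocated* if it is present before and after an update and its allocation changes. The *amortized cost* is the total number of reallocations divided by the number of updates.

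Asymptotic bounds in $n$ may hide factors that depend on the fixed parameters, such as $\epsilon$, $b$ and $C$.

## 3 Forced Reallocation

### 3.1 Ladders

**Definition 1.** A *ladder with $b$ rungs* consists of:

- integers $x_1>\dots>x_b>x_{b+1}=0$, where $(x_{j+1},x_j]$ is called rung $j$;
- positive integers $V_1,\dots,V_b$, with sum $V$;
- a partition of each rung into *cells*, which are intervals $Z=(t',t_Z]$ with integer endpoints;
- an integer $w_Z\ge0$ for each cell.

For an integer $q\ge\max\{V,2\}$, put $H=q^b$. We associate the following tasks with the ladder, all with parallelism bound one.

- *Batch* $\mathcal B_j$ has $q^{b+1-j}$ tasks, each with deadline $Hx_j$ and workload $V_jq^{j-1}$. Its total workload is $HV_j$. Let $\mathcal S_j=\mathcal B_1\cup\dots\cup\mathcal B_j$.
- *Probe* $\mathcal P_Z$ has $w_Z$ tasks, each with workload and deadline equal to $Ht_Z$. It necessarily occupies $w_Z$ machines in every slot of $HZ=(Ht',Ht_Z]$.

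Every batch task has workload at most $HV/q\le H$. The number $n$ of tasks and the largest deadline are both $\Theta(q^b)$.

### 3.2 The Cost of a Ladder

**Lemma 1.** *Fix a ladder and numbers $M_Z$ such that*
$$\sum_Z(M_Z-w_Z)|Z|<V.\tag{1}$$
*Suppose that, for all large $q$, an algorithm guarantees $\mathbb E\,W(t)\le M_Z$ for every $t$ whenever the current set is $\mathcal S_j\cup\mathcal P_Z$ with $Z$ in rung $j$.*

*(a) On an update sequence that depends only on the ladder and $q$, its expected amortized cost is $\Omega(n^{1/b})$.*

*(b) If it is deterministic and online, then on some sequence of insertions with non-increasing deadlines, one insertion causes $\Omega(n^{1/b})$ reallocations.*

*In both parts, every set that occurs is a subset of some $\mathcal S_j\cup\mathcal P_Z$ with $Z$ in rung $j$.*

*Proof.* (a) Let $\sigma_{b+1}$ be the empty sequence. The sequence $\sigma_j$ inserts $\mathcal B_j$, performs $q$ *rounds of level $j$*, and deletes $\mathcal B_j$. A round of level $j$ inserts and then deletes $\mathcal P_Z$ for each cell $Z$ of rung $j$ in turn, and then performs $\sigma_{j+1}$.

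We use $\sigma_1$. It contains $q^{j-1}$ copies of $\sigma_j$ and $q^j$ rounds of level $j$, so its length is $O(q^b)$. Let $R$ be the expected total number of reallocations.

Choose a round of level $b$ uniformly at random, and call the schedule at its end the *final* schedule. It schedules $\mathcal S_b$. The round of level $j$ that contains the chosen round is uniform among the $q^j$ rounds of that level. It therefore contains at most $R/q^j$ reallocations in expectation.

Let $Z$ be a cell of rung $j$, and consider the moment in that round when $\mathcal P_Z$ has been inserted. At this moment $\mathcal S_j$ receives at most $(M_Z-w_Z)H|Z|$ work in $HZ$, in expectation. The tasks of $\mathcal S_j$ are present throughout the round, and each has workload at most $Vq^{j-1}$. Later batches cannot use $HZ$, because their deadlines are at most $Hx_{j+1}$. So the expected work in $HZ$ in the final schedule is at most
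$$(M_Z-w_Z)H|Z|+RV/q .$$
The final schedule contains $HV$ work. Summing over the fixed number of cells and using (1) gives $R=\Omega(qH)$. The amortized cost is $\Omega(q)=\Omega(n^{1/b})$.

(b) Suppose that no insertion causes more than $R$ reallocations. Let the final schedule be the one reached by inserting $\mathcal B_1,\dots,\mathcal B_b$. For $Z$ in rung $j$, compare it with the schedule reached by inserting $\mathcal B_1,\dots,\mathcal B_j,\mathcal P_Z$.

The two runs coincide through $\mathcal B_j$, and each has $O(q^{b-j})$ further insertions. So the schedules differ on $O(Rq^{b-j})$ tasks of $\mathcal S_j$, whose total workload is $O(RH/q)$. The same summation gives $R=\Omega(q)$. ∎

## 4 Applications

### 4.1 Machine Minimization

Here no probes are needed: each rung is a single cell with $w_Z=0$. Define
$$O_j=\max_{i\le j}\frac{V_i+\dots+V_j}{x_i}.$$
For every $x$, the tasks of $\mathcal S_j$ with deadline at most $x$ have total workload at most $O_jx$. Each has laxity at least $1-V/q$ times its deadline. Hence, for $q>V$,
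$$\mathrm{OPT}(\mathcal S_j)\le \frac{O_j}{1-V/q}.\tag{2}$$

For an integer $m\ge2$, we take
$$b=\lceil20m^{3/2}\rceil,\qquad x_j=(m-1)^{j-1}m^{b-j},\qquad V_j=\min\{j,\,b+1-j\}^2\qquad(1\le j\le b).$$
The deadlines decrease geometrically, while the workloads rise slowly and then fall.

**Lemma 2.** *This ladder satisfies $\sum_{j=1}^bO_j(x_j-x_{j+1})<e^{2/m-1}V$.*

*Proof.* See the Appendix. ∎

**Theorem 1.** *Fix $\epsilon\in(0,1/2]$ and $\Delta\ge0$. Every algorithm that maintains*
$$\mathbb E\,W(t)\le(e-\epsilon)\,\mathrm{OPT}(\mathcal S)+\Delta\quad\text{for all }t$$
*has expected amortized cost $\Omega(n^{\epsilon^{3/2}/300})$. This holds with $k=1$ and $d=O(n)$, even if the algorithm knows the update sequence. For a deterministic online algorithm, the bound also holds for the worst insertion in an insertion-only sequence with non-increasing deadlines.*

*Proof.* Take $m=\lceil2e/\epsilon\rceil\le6/\epsilon$. Then $e-\epsilon\le e^{1-2/m}$ and $b\le300\epsilon^{-3/2}$. Lemma 2 gives
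$$(e-\epsilon)\sum_jO_j(x_j-x_{j+1})<V.$$
Multiplying all $V_j$ by one integer multiplies both sides by that integer. Choose it so that the difference between the sides exceeds $\Delta x_1$.

For a small enough $\gamma>0$, the numbers $M_Z=(e-\epsilon)(1+\gamma)O_j+\Delta$ then satisfy (1). By (2), they bound the expected load for all large $q$. Apply Lemma 1. ∎

The additive term covers algorithms that compare with $\lceil\mathrm{OPT}\rceil$. Every task in this proof has slackness $d_i/D_i\ge q/V$, which tends to infinity. So the slackness assumption behind the greedy guarantees of [1], [2] does not weaken the bound.

### 4.2 A Cluster of Fixed Size

Now suppose that the current set always fits on $C$ machines, and that the algorithm knows $C$ and has $M\ge C$ machines. With insertions only and no parallelism bounds, $M=C$ suffices without reallocation: put each unit of work in the latest slot that has room. Parallelism bounds change this.

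Let $g_0=0$ and $g_b=e^{g_{b-1}-1}$, so that $g_1=1/e$. The inequality $1-e^{-h}\le2h/(2+h)$ gives, by induction,
$$0<1-g_b\le\frac2{b+2}.$$

**Theorem 2.** *Fix $C\ge2$, $b\ge1$ and $M<(1+g_b)C-1$. Every algorithm that keeps expected load at most $M$ on sets that fit on $C$ machines has expected amortized cost $\Omega(n^{1/b})$. For $M=C$ the cost is $\Omega(n)$. These bounds hold with $k=1$ and $d=O(n)$, even offline. For deterministic online algorithms they also hold for the worst insertion, as in Theorem 1.*

In particular, $M=2C-2$ allows $b=2C-1$, and every $M<(1+1/e)C-1$ forces linear cost.

*Proof.* For $u_1>\dots>u_{b+1}>0$, put
$$g=\frac1{u_1}\sum_{j=1}^bu_{j+1}\ln\frac{u_j}{u_{j+1}}.$$
The choice $u_{j+1}/u_j=g_{b+1-j}$ gives $g=g_b$. This follows by induction from $g_b(\ln(1/g_b)+g_{b-1})=g_b$. By continuity, we can choose rational $u_j$ with $M+1<(1+g)C$.

Set $x_j=u_j$ and $V_j=C(u_j-u_{j+1})$ for $j\le b$. On rung $j$ define
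$$w(t)=\min\{C,\lfloor Cu_{j+1}/t\rfloor\}.$$
The cells are the maximal intervals of a rung on which $w$ is constant, and $w_Z$ is that constant. Scale the $u_j$ so that they and all cell endpoints are integers.

We check at every deadline that $\mathcal S_j\cup\mathcal P_Z$ fits on $C$ machines. A batch task has workload at most $H$, so it contributes nothing to $F$ at any multiple of $H$ below its deadline. Since $w_Zt_Z\le Cu_{j+1}$, for $i\le j$ we have
$$F(Hx_i)\le HC(u_i-u_{j+1})+HCu_{j+1}=CHx_i .$$
If $t_Z<x_j$, only the probe contributes at $Ht_Z$, and $w_Z\le C$.

We may therefore take $M_Z=M$. We have $w=C$ on $(0,u_{b+1}]$, and $w(t)\ge Cu_{j+1}/t-1$ on $(u_{j+1},u_j]$. Thus
$$\sum_Z(M-w_Z)|Z|\le(M+1-Cg)u_1-Cu_{b+1}<C(u_1-u_{b+1})=V.$$
Lemma 1 applies.

For $M=C$, use the same construction with $b=1$, $u_1=C$ and $u_2=C-1$. The left side of (1) is then $1$, and $V=C$. ∎

## 5 Matching Algorithms

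In this section we describe an allocation by a rate function on $(0,d_i]$. Averaging it over each slot preserves the workload and the parallelism bound, and does not increase the peak load.

### 5.1 No Reallocation

**Lemma 3.** *Let $5/2\le\lambda\le e$ and $\theta_i\ge2(1-\ln\lambda)$. Then*
$$\int_0^{d_i}\min\Big\{k_i,\frac{f_i(\lambda t)}t\Big\}\,dt\ge D_i .$$

*Proof.* See the Appendix. ∎

For such a task, scale the integrand down so that its integral is exactly $D_i$. We call the result its *$\lambda$-allocation*.

**Theorem 3.** *Giving every task its $e$-allocation has ratio $e$ and never reallocates a task.*

*Proof.* Lemma 3 with $\lambda=e$ applies to every task. The load at time $t$ is at most $F_{\mathcal S}(et)/t\le e\,\mathrm{OPT}(\mathcal S)$. ∎

### 5.2 Scheduling Batches

Suppose that arbitrary batches $\mathcal B_1,\dots,\mathcal B_b$ arrive in turn, and each must be allocated permanently before the next is seen. Empty batches are skipped. In this subsection we write $\mathcal S_j=\mathcal B_1\cup\dots\cup\mathcal B_j$, $F_j=F_{\mathcal S_j}$ and $O_j=\mathrm{OPT}(\mathcal S_j)$.

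Fix $0<z\le1/100$ and set
$$\kappa=6z^2,\qquad\delta=12z^2,\qquad\lambda=e^{1-z},\qquad\rho=e^{1-\delta}.$$
A task is *tight* if $\theta_i\ge2z$, and *loose* otherwise. Define the *capacity* for batch $j$ by
$$K_j(t)=\max_{\lambda t\le x\le\rho t}\Big\{\frac{F_j(x)}t+\Big(\rho-\frac xt\Big)O_j\Big\},\qquad K_0=0 .$$
Since $F_j(x)\le xO_j$ and $O_j\ge O_{j-1}$,
$$K_j(t)\le\rho O_j,\qquad K_j(t)-K_{j-1}(t)\ge\sum_{T_i\in\mathcal B_j}\frac{f_i(\lambda t)}t.\tag{3}$$

Each task first receives a *booking* $\varphi_i(t)$, which need not respect its parallelism bound. Let $U(t)$ be the sum of all bookings made so far. We keep $U\le K_j$.

**Algorithm Batch$(j)$.**

1. Each tight task of $\mathcal B_j$ books $f_i(\lambda t)/t$ for all $t>0$. Each loose task books $D_i/t$ on $(d_i/\lambda,d_i]$, a total of $(1-z)D_i$.
2. Consider the loose tasks of $\mathcal B_j$ in any order. For $T_i$, find the largest $u\in[d_i/\rho,d_i]$ with $\int_u^{d_i}(K_j-U)=zD_i$, and add $K_j-U$ on $(u,d_i]$ to its booking. If there is no such $u$, *fail*.
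3. Give each tight task its $\lambda$-allocation. Give each loose task the allocation
$$y_i(t)=\frac1{\kappa t}\int_t^{te^\kappa}\varphi_i(v)\,dv .$$

In step 1 every task books at most $f_i(\lambda t)/t$. By (3), that step always fits under $K_j$.

**Lemma 4.** *If the algorithm has not failed, its allocations are valid, and the load after batch $j$ is at most $e^{1-6z^2}O_j$.*

*Proof.* Tight tasks are covered by Lemma 3. For a loose task, exchanging the order of integration gives $\int y_i=\int\varphi_i=D_i$. Since $\rho e^\kappa\le e$, its allocation is supported in $(d_i/e,d_i]$. The bookings of steps 1 and 2 contribute at most $D_i/t$ and $zD_i/(\kappa t)$ to $y_i(t)$. Hence
$$y_i(t)\le\Big(1+\frac1{6z}\Big)\frac{eD_i}{d_i}\le e\Big(2z+\frac13\Big)k_i\le k_i .$$

Let $G$ be the sum of the $f_i$ over the tight tasks of $\mathcal S_j$. Their load at $t$ is at most $G(\lambda t)/t$. At any $v\ge t$, the loose bookings total at most $\rho O_j-G(\lambda t)/v$. So the loose load at $t$ is at most
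$$\rho O_j\frac{e^\kappa-1}\kappa-\frac{G(\lambda t)}t .$$
The sum of the two loads is at most $\rho e^\kappa O_j=e^{1-6z^2}O_j$. ∎

To rule out failure, we show that a failure produces a weighted set of at most $b$ points satisfying a family of inequalities. The next lemma says that such a set must have many points.

**Lemma 5.** *Let $x_1,\dots,x_J>0$ carry weights $V_1,\dots,V_J\ge0$ with sum $V>0$. Let $N(t,x)$ be the total weight in $[t,x]$, and let $A(t)=N(t,\rho t)$. Suppose that every measurable function $\Lambda$ with $\lambda t\le\Lambda(t)\le\rho t$ satisfies*
$$V\ge\int_0^\infty\Big[N(t,\Lambda(t))+\Big(1-\frac{\Lambda(t)}{\rho t}\Big)A(t)\Big]\frac{dt}t.\tag{4}$$
*Then $J\ge1/(12288z^3)$.*

*Proof.* Let $\mu=\max_tA(t)$, and note that $\int A(t)\,dt/t=(1-\delta)V$. Two choices of $\Lambda$ bound $\mu$ from below and from above.

*First choice.* Put $h=4\delta$, which is at most $\ln(\rho/\lambda)=z-\delta$. Let $E$ be the set of $t$ for which $(\rho e^{-h}t,\rho t]$ contains one of the points. Then $\int_Edt/t\le Jh$.

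Take $\Lambda(t)=\rho t$ on $E$ and $\Lambda(t)=\rho e^{-h}t$ elsewhere. Then $N(t,\Lambda(t))=A(t)$ for all $t$. Since $1-e^{-h}\ge3\delta$, inequality (4) gives
$$\int_{t\notin E}A(t)\,\frac{dt}t\le\frac V3.$$
Therefore $(1-\delta)V\le V/3+4J\delta\mu$, and so
$$\mu\ge\frac V{8J\delta}=\frac V{96Jz^2}.\tag{5}$$

*Second choice.* Some interval $[t,\rho t]$ has weight $\mu$, and it is covered by four intervals whose endpoints have ratio $e^{1/4}$. So there is an $X$ such that $I=[e^{1/2}X,e^{3/4}X]$ has weight at least $\mu/4$.

Take $\Lambda(t)=\rho t$ for $t\le X$ and $\Lambda(t)=\lambda t$ for $t>X$. Put $\zeta=z-\delta$ and $\zeta'=1-e^{-\zeta}$, so that $\zeta'\ge\zeta-\zeta^2/2\ge7z/8$. On the right side of (4), the weight of a point $x$ has coefficient
$$\omega(x)=\int_{x/\rho}^x\big(\mathbf 1[\Lambda(t)\ge x]+\zeta'\,\mathbf 1[t>X]\big)\frac{dt}t .$$

- If $x\le\lambda X$, the first indicator is always one, so $\omega(x)\ge1-\delta$. This case includes all $x\in I$, for which $\omega(x)\ge1-\delta+\zeta'/2$.
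- If $x>\lambda X$, both indicators are one on $[x/\lambda,x]$. Hence $\omega(x)\ge(1-z)(1+\zeta')\ge1-14z^2$, using $\zeta'\ge z-12.5z^2$.

Thus (4) gives $V\ge(1-14z^2)V+\zeta'\mu/8$, which implies $\mu\le128zV$. Together with (5), this proves the lemma. ∎

**Lemma 6.** *If $b\le1/(20000z^3)$, the algorithm never fails.*

*Proof.* Suppose that it fails at a task of $\mathcal B_J$ with deadline $d^*$. Let that task book all remaining capacity on $(d^*/\rho,d^*]$, and stop. Every loose task has then booked at most its workload. Let $U_j$ be the total booking at the end of batch $j$, where $U_J$ is taken at the stop.

Put $x_{J+1}=d^*/\rho$. For $j=J,\dots,1$, let $x_j\ge x_{j+1}$ be the largest number such that $U_j=K_j$ almost everywhere on $(x_{j+1},x_j]$. It is finite, because $K_j-U_j\ge(\rho-\lambda)O_j>0$ beyond all deadlines. Also $x_J\ge d^*$.

Call a loose task of $\mathcal B_j$ *inner* if its deadline is at most $x_j$. Let $V_j$ be the total workload of the inner tasks of $\mathcal B_j$. The failing task is inner, so $V=\sum_jV_j>0$.

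A loose task of $\mathcal B_j$ that is not inner books nothing on $(0,x_j]$ in step 2. Otherwise step 2 would have made $U_j=K_j$ on all of $(x_j,d_i]$, contradicting the maximality of $x_j$. So every task of $\mathcal B_j$ that is not inner, whether tight or loose, books at most $f_i(\lambda t)/t$ at each $t\le x_j$.

Fix $\Lambda$ as in Lemma 5. For almost every $t\in(x_{j+1},x_j]$,
$$U_j(t)=K_j(t)\ge\frac{F_j(\Lambda(t))}t+\Big(\rho-\frac{\Lambda(t)}t\Big)O_j .\tag{6}$$
For such $t$, a batch $\mathcal B_l$ lies in $\mathcal S_j$ exactly when $t\le x_l$. This has three consequences.

- Each task of $\mathcal S_j$ that is not inner books at most its own contribution to $F_j(\Lambda(t))/t$.
- The inner tasks contribute at least $N(t,\Lambda(t))$ to $F_j(\Lambda(t))$.
- We have $O_j\ge F_j(\rho t)/(\rho t)\ge A(t)/(\rho t)$.

Remove the tasks that are not inner from both sides of (6). It follows that the inner bookings at $t$ total at least the integrand of (4), including its factor $1/t$.

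This integrand vanishes for $t>x_1$. It also vanishes for $t<x_{J+1}$, because $\rho x_{J+1}\le x_J$. The inner tasks have booked at most $V$ altogether, so integration gives (4). Lemma 5 now yields $J\ge1/(12288z^3)>b$, a contradiction. ∎

**Theorem 4.** *For $b$ batches without reallocation, the best ratio of a deterministic algorithm with fractional allocations is $e-\Theta(b^{-2/3})$ as $b\to\infty$.*

*Proof.* For the upper bound, use Lemmas 4 and 6 with $z=(20000b)^{-1/3}$.

For the lower bound, take the ladder of Section 4.1 for the largest $m$ with $\lceil20m^{3/2}\rceil\le b$, and present its batches in order. The load on rung $j$ does not change after batch $j$. Summing over the rungs, using (2) and Lemma 2, and letting $q\to\infty$ shows that the ratio exceeds $e^{1-2/m}$. ∎

### 5.3 Insertions and Deletions

We now maintain the current tasks as $b$ batches, and rebuild later batches more often than earlier ones.

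**Theorem 5.** *Fix $0<\epsilon\le1/2500$. Given $n$, a deterministic online algorithm with fractional allocations has ratio $e-\epsilon$ and amortized cost $O(n^{2600\epsilon^{3/2}}\log^3(2kd))$.*

*Proof.* Set
$$z=\sqrt\epsilon/2,\qquad b=\lfloor1/(20000z^3)\rfloor,\qquad\gamma=z^2/2,\qquad q=\lceil n^{1/b}\rceil,\qquad p_j=q^{b-j}.$$
Then $b\ge50$ and $1/b\le2600\epsilon^{3/2}$.

*Classes.* Two tasks are in the same class if they agree in $\lceil\log_2D_i\rceil$, $\lceil\log_2k_i\rceil$ and $\lceil\log_2a_i\rceil$, where $\log_20=-\infty$. A positive laxity is at least $1/k$, so there are $Q=O(\log^3(2kd))$ classes. For tasks $T_g,T_i$ in one class,
$$f_g(x)\le\min\{2D_i,\;2k_i(x-a_i/2)_+\}\le2f_i(2x).\tag{7}$$

*The algorithm.* A deleted task leaves the schedule, but remains in its batch as a *ghost* and keeps its booking. After update number $\tau$, let $j$ be the smallest index such that $p_j$ divides $\tau$. Rebuild $\mathcal B_j,\dots,\mathcal B_b$ as follows.

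1. Discard their ghosts and bookings. Call a current task *free* if it is not in $\mathcal B_1,\dots,\mathcal B_{j-1}$.
2. For $l=j,\dots,b-1$, let $\mathcal B_l$ take all free tasks of every class that has at least $(1+1/\gamma)p_l$ free tasks. These tasks cease to be free. Let $\mathcal B_b$ take the rest.
3. Run Batch$(j),\dots,$ Batch$(b)$.

The resulting allocations are those of a run of the batch algorithm on $\mathcal B_1,\dots,\mathcal B_b$, ghosts included.

*Ratio.* Consider a class that has ghosts, and let $\mathcal B_l$ be the first batch that contains one. Then $l<b$. This batch was last rebuilt fewer than $p_l$ updates ago. At that time $\mathcal B_l,\dots,\mathcal B_b$ had no ghosts, and the class had at least $(1+1/\gamma)p_l$ current tasks. So the class now has fewer than $p_l$ ghosts and at least $p_l/\gamma$ current tasks.

By (7), all ghosts together add at most $2\gamma F_{\mathcal S}(2x)\le4\gamma x\,\mathrm{OPT}(\mathcal S)$ to $F_{\mathcal S}(x)$. By Lemmas 4 and 6, the ratio is at most
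$$(1+4\gamma)e^{1-6z^2}\le e^{1-\epsilon}\le e-\epsilon .$$

*Cost.* A rebuild starting at $j$ reallocates only free tasks. For $j=1$ there are at most $n\le qp_1$ of these. For $j\ge2$, the last rebuild of $\mathcal B_{j-1}$ left fewer than $(1+1/\gamma)p_{j-1}$ tasks of each class free, and fewer than $p_{j-1}$ tasks have been inserted since.

In both cases the cost is $O(Qqp_j/\gamma)$. Among the first $\tau$ updates, at most $\tau/p_j$ start a rebuild at $j$. The amortized cost is therefore $O(bQq/\gamma)$. ∎

### 5.4 Integral Allocations

**Corollary 1.** *Fix $0<\epsilon\le1/5000$. There is a randomized online algorithm with integral allocations that, after each update of any fixed sequence, uses at most*
$$(e-\epsilon)\,\mathrm{OPT}(\mathcal S)+O(\epsilon^{-1}\log d)$$
*machines in expectation. Its amortized cost is $n^{O(\epsilon^{3/2})}\log^3(2kd)$. Every algorithm with this guarantee has expected amortized cost $n^{\Omega(\epsilon^{3/2})}$, already for $k=O(\log n)$ and $d=O(n)$.*

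*Proof.* Run the algorithm of Theorem 5 with $2\epsilon$. On insertion, each task draws an independent uniform $\xi_i\in[0,1)$. In slot $t$ it receives
$$Y_i(t)=\Big\lfloor\xi_i+\sum_{u\le t}y_i(u)\Big\rfloor-\Big\lfloor\xi_i+\sum_{u<t}y_i(u)\Big\rfloor$$
machines. These numbers sum to $D_i$. Each equals $\lfloor y_i(t)\rfloor$ or $\lceil y_i(t)\rceil$ and has mean $y_i(t)$. They change only when $y_i$ changes.

For $0<\gamma\le1$ we have $\mathbb E\,e^{\gamma Y_i(t)}\le e^{(\gamma+\gamma^2)y_i(t)}$. Independence and Jensen's inequality give
$$\mathbb E\max_t\sum_iY_i(t)\le(1+\gamma)\max_tW(t)+\frac{\ln d}\gamma .$$
Taking $\gamma=\epsilon/e$ proves the upper bound.

For the lower bound, take the sequence of Theorem 1 with $\Delta=1$. Multiply all workloads and parallelism bounds by an integer $\Gamma=O(\log n)$ that exceeds the additive term. Dividing the algorithm's allocations by $\Gamma$ gives a fractional algorithm for the original sequence, with additive term at most one and the same reallocations. ∎

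## 6 Conclusion

The transfers made by LDF cannot be avoided. On $C\ge2$ machines, a single insertion can force a deterministic online algorithm to move a constant fraction of the tasks. For machine minimization with fractional allocations, ratio $e$ needs no reallocation, while ratio $e-\epsilon$ costs $n^{\Theta(\epsilon^{3/2})}$ per update for small $\epsilon$ and polynomially bounded $k$ and $d$.

Two gaps remain. We have not determined the constant in the exponent. For a cluster of known size $C$, Theorems 2 and 3 place the threshold between $2C-2$ and $eC$ machines, and its exact position is open.

## Appendix

**Proof of Lemma 2.** Put $h_j=\min\{j,b+1-j\}$ for $1\le j\le b$, and $h_j=0$ for $j\le0$. Consecutive values differ by at most one. Let $G_j(r)=\sum_{i=0}^{r-1}h_{j-i}^2$. Since $x_j/x_{j-r+1}=(1-1/m)^{r-1}$,
$$O_jx_j\le\max_{r\ge1}G_j(r)\,e^{-(r-1)/m}.$$
We claim that for every $r\ge1$,
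$$G_j(r)\,e^{1-r/m}\le G_j(m)+15m^3.\tag{8}$$

Write $u=r/m$ and $\eta=\sqrt{G_j(m)/m}$. The number $\eta$ lies between the smallest and the largest of $h_j,\dots,h_{j-m+1}$. So $|h_{j-i}-\eta|\le\max\{r,m\}$ for $0\le i<\max\{r,m\}$.

Suppose that $u\ge1$. Then $u\le e^{u-1}-(u-1)^2/2$, and
$$
\begin{aligned}
\frac{G_j(r)}m&\le\eta^2+(u-1)(\eta+um)^2\\
&\le e^{u-1}\eta^2-\tfrac12(u-1)^2\eta^2+2(u-1)\eta\,um+(u-1)u^2m^2\\
&\le e^{u-1}\eta^2+(u^3+u^2)m^2 .
\end{aligned}
$$
The last step completes the square in $(u-1)\eta$. Since $(u^3+u^2)e^{1-u}\le27/e^2+4/e<15$, we obtain (8).

Suppose that $u<1$. Each of the $m-r$ terms of $G_j(m)$ that are missing from $G_j(r)$ is at least $\eta^2-2\eta m$. Also $u\le e^{u-1}-(1-u)^2/(2e)$. Hence
$$\frac{G_j(r)}m\le u\eta^2+2(1-u)\eta m\le e^{u-1}\eta^2+2e\,m^2 .$$
Since $2e\cdot e^{1-u}<15$, we again obtain (8).

It follows that $O_jx_j\le e^{1/m-1}(G_j(m)+15m^3)$. We have $x_j-x_{j+1}=x_j/m$ for $j<b$, as well as $\sum_jG_j(m)\le mV$ and $G_b(m)\le m^3$. Therefore
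$$\sum_jO_j(x_j-x_{j+1})\le e^{1/m-1}\big(V+15m^2b+16m^3\big)\le e^{1/m-1}\big(V+16m^2b\big).$$
Finally, $V\ge b^3/12$ and $b^2\ge400m^3$ give $16m^2b<V/m$. The sum is thus less than $e^{1/m-1}(1+1/m)V\le e^{2/m-1}V$. ∎

**Proof of Lemma 3.** Rescale time and rate so that $d_i=k_i=1$. The workload is then $\theta=\theta_i$, the laxity is $a=1-\theta$, and $f(x)=\min\{\theta,(x-a)_+\}\le\theta x$. Let $\beta(t)=\min\{1,f(\lambda t)/t\}$.

If $\theta\le1/\lambda$, then $\beta(t)=f(\lambda t)/t$, and
$$\int_0^1\beta=\int_0^\lambda\frac{f(x)}x\,dx\ge\int_a^1(x-a)\,dx+\theta\ln\lambda=\theta\Big(\frac\theta2+\ln\lambda\Big)\ge\theta .$$

If $\theta>1/\lambda$, use
$$1-\beta(t)\le\Big(1-\frac{(\lambda t-a)_+}t\Big)_++\Big(1-\frac\theta t\Big)_+ .$$
The first term has integral $a\ln\frac\lambda{\lambda-1}\le a\ln\frac53$ over $(0,\infty)$. The second has integral $a-\theta\ln(1/\theta)$ over $(0,1]$.

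The function $\theta\ln(1/\theta)$ is concave, equals $1/e$ at $1/e$, and vanishes at $1$. So it is at least $a/(e-1)$ for $\theta\in[1/e,1]$. Since $\ln\frac53<1/(e-1)$, we get $\int_0^1(1-\beta)\le a$, that is, $\int_0^1\beta\ge\theta$. ∎
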